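# On the convergence speed that stabilizes the frozen-time eigenvalues of prescribed-time systems with Hardy-field coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shakouri (2022) asserts that a prescribed-time attractive linear system is eventually frozen-time stable whenever its entries have finite or infinite limits. We show that this fails, even for rational entries, and determine how fast the convergence must be for the conclusion to hold. The entries are assumed to lie in a Hardy field, which admits rational, exponential and logarithmic gains. For systems of order $n\ge2$ with matrix $O(\gamma)$, convergence at rate $r$ forces frozen-time stability if and only if $r^n/\gamma^{n-1}$ is not integrable. For controllable single-input loops with poles $O(\gamma)$, where $\gamma$ grows faster than the inverse of the remaining time, the condition $\dot\gamma=o(r^2)$ is sufficient, and it is also necessary when $n\ge4$. For systems with bounded overshoot no rate is needed: attractivity with bounded overshoot is equivalent to a frozen-time condition, and the limiting overshoots of the time-varying and frozen systems are equal in every norm.

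## 1 Introduction

A linear prescribed-time controller brings the state to zero at a chosen time $\tau$ by means of a gain that is unbounded near $\tau$ (Song et al. 2017, Zhou 2020). Unbounded gains cannot be avoided (Shakouri 2022, Abdel Aal et al. 2026), so an implementation usually holds the gain constant from some time $t_s<\tau$ onward (Zhou and Shi 2021). The loop is then governed by the frozen matrix $A(t_s)$, which has to be Hurwitz. For a general linear time-varying (LTV) system, stability does not imply that the frozen matrices are Hurwitz (Wu 1974), and the usual link between the two requires slow variation (Amato et al. 1993).

The closest work is Shakouri (2022). Its main result, Theorem 3, states that if $\dot x=A(t)x$ is prescribed-time attractive (PTA) and each $|A_{ij}(t)|$ has a finite or infinite limit at $\tau$, then $A(t)$ is Hurwitz near $\tau$. The proof infers that a Lyapunov matrix whose least eigenvalue diverges has an eventually positive definite derivative. That inference is invalid, and Section 4 gives a second-order counterexample to the statement. More recently, Abdel Aal et al. (2026) computed the error at time $\tau$ caused by freezing, and listed a verifiable PTA criterion for non-normal matrices as an open problem.

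Classical asymptotic theory covers some related cases. Growth rates are given by the eigenvalues when the matrix converges after a change of time (Perron 1929), and more precisely when it also has bounded variation and simple limiting eigenvalues (Levinson 1948). For meromorphic matrices, the exponential parts of formal solutions can be computed by reduction algorithms that compare them with eigenvalues (Barkatou 1997). Prescribed-time systems may, however, have colliding eigenvalues, several time scales and non-meromorphic gains.

In this note, the limit assumption is replaced by the stronger requirement that the entries lie in a Hardy field. No slow variation, normality or separation of eigenvalues is assumed. Theorem 1 gives the exact convergence speed, relative to the size of the matrix, that forces frozen-time stability. At that speed the frozen eigenvalues also determine the growth of every singular value of the transition matrix to leading order. Theorem 2 gives a threshold for single-input loops that does not depend on the order. It is exact for order at least four and pole bounds growing faster than $1/(\tau-t)$. Theorem 3 characterizes attractivity with bounded overshoot and shows that freezing preserves the limiting overshoot. Within their hypotheses, the three theorems also give PTA criteria for non-normal matrices. Examples are presented in Section 4.

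## 2 Preliminaries

### 2.1 Notations

Fix $\tau>0$ and put $s=\tau-t$. The symbols $O$, $o$ and the word *eventually* refer to $t\to\tau^-$, and *integrable* means absolutely integrable near $\tau$. We write $\int f$ for an antiderivative of $f$ near $\tau$; the choice of constant is immaterial. The Euclidean norm and its induced matrix norm are denoted by $\|\cdot\|$, the conjugate transpose by $^*$, and the singular values by $\sigma_1\ge\dots\ge\sigma_n$. The Kreiss constant of a Hurwitz matrix $B$ is
$$\mathcal K(B)=\sup_{\operatorname{Re}z>0}(\operatorname{Re}z)\,\|(zI-B)^{-1}\|.$$

A *Hardy field* is a field of germs at $\tau^-$ of real functions that is closed under differentiation. We fix a maximal Hardy field $\mathcal H$. A real or complex function or matrix is called *tame* if the real and imaginary parts of its entries have germs in $\mathcal H$. Every Hardy field lies in a maximal one, so the results apply whenever the data belong to a common Hardy field. Functions meromorphic at $\tau$ form such a field. So do the functions built from $s$ by arithmetic operations, $\exp$ and $\log$.

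We use three standard facts. For the first, see Aschenbrenner et al. (2024, Introduction and Section 2), with $1/s$ as the variable.

**(H1)** $\mathcal H$ is real closed, contains $\mathbb R(t)$, and is closed under integration, $\exp$, and $\log$ of positive elements.

**(H2)** A real tame function eventually has constant sign and is eventually monotone. Hence a bounded tame function has an integrable derivative. Quotients of real tame functions have limits in $[-\infty,\infty]$, so l'Hôpital's rule may be used in both directions. If $f$ and $g>0$ are tame, $f$ is integrable and $g$ is not, then $f=o(g)$.

**(H3)** Let $E$ be a semialgebraic set and $f$ a tame vector. If eventually there is a $y$ with $(f(t),y)\in E$, then $y$ can be chosen tame.

Fact (H3) follows from the Tarski–Seidenberg theorem. Solvability is expressed over every real closed field by the same sign conditions on polynomials in $f$, and these hold in $\mathcal H$ exactly when they hold eventually. In particular, eigenvalues, unit eigenvectors and Schur factors of a tame matrix can be chosen tame, and semialgebraic functions of a tame matrix are tame.

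### 2.2 Problem Formulation

Consider
$$\dot x=A(t)x,\qquad 0\le t<\tau,\tag{1}$$
where $A(t)\in\mathbb R^{n\times n}$ is continuous. Its transition matrix is $\Phi(t,t_0)$, and $\Phi$ alone means $\Phi(t,0)$. The frozen-time eigenvalues $\lambda_1(t),\dots,\lambda_n(t)$ are ordered by decreasing real part, and $\alpha=\operatorname{Re}\lambda_1$. Matrices constructed below only near $\tau$ are understood to be extended continuously to $[0,\tau)$.

**Definition 1.** System (1) is *PTA* if $\Phi\to0$. A *rate* is a positive tame function that is not integrable. System (1) is *PTA at rate $r$* if $\|\Phi\|=O(e^{-\int r})$.

Freezing at $t_s<\tau$ produces the nonsingular system
$$\dot x=A(\min\{t,t_s\})\,x,\qquad t\ge0.\tag{2}$$

**Problem 1.** Given a bound on the growth of a tame matrix $A$, or of its eigenvalues, which rates force $A(t)$ to be eventually Hurwitz? What can replace a rate when none is known?

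**Problem 2.** When does (2) keep the state within a given error bound for all $t\ge t_s$?

## 3 Main Results

Theorems 1–3 address Problem 1, and Corollary 2 addresses Problem 2. The first two theorems rest on the following lemma.

**Lemma 1.** *Let $A$, $\epsilon>0$ and an invertible complex matrix $T$ be tame. Let $\Lambda$ be a tame diagonal matrix listing the eigenvalues of $A$ in some order. Suppose that eventually*
$$\|TAT^{-1}-\Lambda\|+\|\dot TT^{-1}\|\le\epsilon.\tag{3}$$
*Then, with $c_n$ depending only on $n$,*
$$\Big|\log\sigma_k(\Phi)-\int\operatorname{Re}\lambda_k\Big|\le c_n\int\epsilon+O(1),\qquad k=1,\dots,n.\tag{4}$$
*Moreover, there is a constant $C$ such that eventually*
$$\|e^{hA(t)}\|\le Ce^{2\int\epsilon}\,e^{h(\alpha(t)+\epsilon(t))}\quad\text{for all }h\ge0.\tag{5}$$

**Proof.** Gronwall's inequality gives $\|T^{\pm1}\|=O(e^{\int\epsilon})$. The Hermitian part of $TAT^{-1}$ is at most $(\alpha+\epsilon)I$, so (5) follows. The bound on $T^{\pm1}$ also shows that it suffices to prove (4) for $\Psi=T\Phi$, which satisfies $\dot\Psi=(\Lambda+E)\Psi$ with $\|E\|\le\epsilon$.

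The exterior power $\wedge^k\Psi$ is a fundamental matrix of a system $\dot y=(\Lambda_k+E_k)y$ of dimension $N=\binom nk$. Here $\|E_k\|\le\epsilon_k:=k\epsilon$, and $\Lambda_k$ is diagonal, with the sums of $k$ eigenvalues as its entries. Put $\beta=\operatorname{Re}(\lambda_1+\dots+\lambda_k)$. The real parts of these entries are $\beta-g_i$, where the $g_i\ge0$ are tame and at least one is zero. Thus
$$\log\|\wedge^k\Psi\|\le\int(\beta+\epsilon_k)+O(1).$$

By (H2) and the pigeonhole principle, there is $j\in\{0,\dots,N-1\}$ such that eventually no $g_i$ lies in $(2j\epsilon_k,2(j+1)\epsilon_k)$. Let $y'$ collect the coordinates with $g_i\le2j\epsilon_k$, and $y''$ the others. For $V=\|y'\|^2-\|y''\|^2$ we obtain
$$\begin{aligned}\dot V&\ge2(\beta-2j\epsilon_k)\|y'\|^2-2(\beta-2(j+1)\epsilon_k)\|y''\|^2-2\epsilon_k\|y\|^2\\&=2(\beta-(2j+1)\epsilon_k)V.\end{aligned}$$
Choose a solution with $V=1$ at a time close to $\tau$. Since $\|y\|^2\ge V$,
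$$\log\|\wedge^k\Psi\|\ge\int(\beta-2N\epsilon_k)-O(1).$$
Finally, $\|\wedge^k\Psi\|=\sigma_1(\Psi)\cdots\sigma_k(\Psi)$. Subtracting the estimates for $k-1$ from those for $k$ proves (4). $\square$

**Theorem 1.** *Let $n\ge2$, let $r$ be a rate, and let $\gamma>0$ be tame with $r=O(\gamma)$.*

*(a) Suppose that $r^n/\gamma^{n-1}$ is not integrable. Then every tame $A$ with $\|A\|=O(\gamma)$ satisfies*
$$\log\sigma_k(\Phi)=\int\operatorname{Re}\lambda_k+o\Big(\int r\Big),\qquad k=1,\dots,n.\tag{6}$$
*In particular, if (1) is PTA at rate $r$, then $A(t)$ is eventually Hurwitz and $\alpha\le-(1+o(1))r$. Conversely, if $\alpha\le-r$ eventually, then (1) is PTA at rate $cr$ for every $c\in(0,1)$.*

*(b) Suppose that $r^n/\gamma^{n-1}$ is integrable. Then there is a tame $A$ with $\|A\|=O(\gamma)$ such that (1) is PTA at rate $r$, and yet $+r(t)$ is eventually an eigenvalue of $A(t)$.*

**Proof.** (a) We triangularize and rescale, as in the classical freezing method (Bylov et al. 1966). By (H3), there is a tame unitary $U$ such that $U^*AU$ is upper triangular. Let $\Lambda$ be its diagonal part. For a small constant $c>0$, put
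$$\kappa=cr/\gamma\le1,\qquad D=\operatorname{diag}(1,\kappa,\dots,\kappa^{n-1}),\qquad T=D^{-1}U^*.$$
The $(i,j)$ entry of $TAT^{-1}$ is $\kappa^{j-i}$ times that of $U^*AU$. Hence $\|TAT^{-1}-\Lambda\|\le Ccr$, with $C$ independent of $c$.

Both $U$ and $\kappa$ are bounded and tame. By (H2), their derivatives are integrable, and are therefore $o(r^n/\gamma^{n-1})$. Since $\dot TT^{-1}=-D^{-1}\dot D+D^{-1}\dot U^*UD$ and $n\ge2$,
$$\|\dot TT^{-1}\|\le\kappa^{1-n}\big(n|\dot\kappa|+\|\dot U\|\big)=o(r).$$
So (3) holds with $\epsilon=(C+1)cr$. As $c$ is arbitrarily small, (4) gives (6).

If (1) is PTA at rate $r$, then (6) with $k=1$ and l'Hôpital's rule give $\lim\alpha/r=\lim\int\alpha\big/\int r\le-1$. The converse is immediate from (6).

(b) Put $\theta=\int r$ and $g=\min\{\gamma,re^\theta\}$. Then $g$ is tame and $r=O(g)$. The function
$$r^n/g^{n-1}\le r^n/\gamma^{n-1}+re^{-(n-1)\theta}$$
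is integrable. Hence there is a tame $\phi\to0$ with $\dot\phi=(n+1)^nr^n/g^{n-1}$. Let $S$ have ones on the superdiagonal and zeros elsewhere, and let $e_1,\dots,e_n$ be the standard basis. Define
$$L=I+\phi\,e_ne_1^T,\qquad A=L\big(-nrI+gS+\dot\phi\,e_ne_1^T\big)L^{-1}.\tag{7}$$
Since $L\to I$ and $\dot\phi=O(r)$, we have $\|A\|=O(\gamma)$. The characteristic equation of $A$ is
$$(\lambda+nr)^n=g^{n-1}\dot\phi=((n+1)r)^n,$$
so $r$ is an eigenvalue.

The substitution $x=Ly$ gives $\dot y=(-nrI+gS)y$, with fundamental matrix $e^{-n\theta}\exp(S\int g)$. As $S^n=0$ and $\int g=O(e^\theta)$, this matrix is $O(e^{-\theta})$. Thus (1) is PTA at rate $r$. $\square$

**Remark 1.** The states of a prescribed-time loop are often measured with different weights. Part (a) remains true if $\|A\|=O(\gamma)$ is replaced by $\|WAW^{-1}\|=O(\gamma)$, where $W$ is tame and invertible and $\|\dot WW^{-1}\|=o(r^n/\gamma^{n-1})$. One triangularizes $WAW^{-1}$ and takes $T=D^{-1}U^*W$. The additional term in $\dot TT^{-1}$ has norm at most $\kappa^{1-n}\|\dot WW^{-1}\|=o(r)$.

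In a single-input loop, the eigenvalues determine the gain. The next theorem uses this to obtain a threshold that involves only the size of the eigenvalues and needs no weights.

**Theorem 2.** *Let $(F,G)$ be a constant controllable single-input pair of order $n$, and let $\gamma\ge1/s$ be tame.*

*(a) Let $K$ be a tame gain such that the eigenvalues of $A=F+GK$ eventually have modulus at most $\gamma$. Then, with $C_n$ depending only on $n$,*
$$\Big|\log\sigma_k(\Phi)-\int\operatorname{Re}\lambda_k\Big|\le C_n\int\sqrt{\dot\gamma}+O(1),\qquad k=1,\dots,n.\tag{8}$$
*Consequently, if the eigenvalues are $O(\gamma)$ and $r$ is a rate with $\dot\gamma=o(r^2)$, then all conclusions of Theorem 1(a) hold.*

*(b) Suppose that $n\ge4$, $s\gamma\to\infty$, and $r$ is a rate with $r^2=O(\dot\gamma)$. Then there is a tame $K$ for which the eigenvalues are $O(\gamma)$, the loop is PTA at rate $r$, and $u=Kx\to0$, while $\alpha\to+\infty$.*

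By (H2), exactly one of $\dot\gamma=o(r^2)$ and $r^2=O(\dot\gamma)$ holds.

**Proof.** Put $\delta=\sqrt{\dot\gamma}$. L'Hôpital's rule gives
$$\lim s^2\delta^2=\lim s\gamma\ge1,\qquad\lim\frac{\dot\delta}{\delta^2}=\lim\frac1{s\delta},\qquad\lim\frac{\delta^2}{\gamma^2}=\lim\frac1{s\gamma}.\tag{9}$$
After a constant change of coordinates, $(F,G)$ is in controllable canonical form. Identify a row $(q_0,\dots,q_{n-1})$ with the polynomial $\sum q_iz^i$. Right multiplication by $A$ is then multiplication by $z$ modulo $p(z)=\det(zI-A)$.

(a) Choose integers $m_j\in\{0,\dots,n-1\}$ successively so that the points $\mu_j=\lambda_j+2m_j\delta$ eventually satisfy
$$|\mu_j-\mu_l|\ge\delta\qquad(j\ne l).$$
This is possible by (H2), because each earlier point excludes at most one value of $m_j$. L'Hôpital's rule gives $\lim\dot\lambda_j/\dot\gamma=\lim\lambda_j/\gamma$. Together with (9), this shows that $|\dot\mu_j|\le2n\delta^2$ eventually.

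Put $\tilde p(z)=\prod_l(z-\mu_l)$ and $Q_j(z)=\tilde p(z)/(z-\mu_j)$. Let $T$ be the invertible matrix with rows $Q_1,\dots,Q_n$. This basis is familiar from inclusion theorems for polynomial zeros (Smith 1970). We have $zQ_j=\mu_jQ_j+\tilde p$. Interpolating $\tilde p-p$ at the points $\mu_l$ gives
$$zQ_j\equiv\mu_jQ_j-\sum_lw_lQ_l\pmod p,\qquad w_l=\frac{p(\mu_l)}{Q_l(\mu_l)}.\tag{10}$$
The coefficients satisfy
$$|w_l|=|\mu_l-\lambda_l|\prod_{i\ne l}\Big|1+\frac{\mu_i-\lambda_i}{\mu_l-\mu_i}\Big|\le2n(1+2n)^{n-1}\delta.$$
Differentiating the product $Q_j$ with respect to $t$ and using partial fractions gives
$$\dot Q_j=-\sum_{l\ne j}\frac{\dot\mu_l}{\mu_j-\mu_l}\,(Q_j-Q_l),\tag{11}$$
where each quotient has modulus at most $2n\delta$.

Formulas (10) and (11) give the entries of $TAT^{-1}$ and $\dot TT^{-1}$. Hence (3) holds with $\epsilon$ equal to $\delta$ times a constant depending only on $n$, and Lemma 1 proves (8). For the last assertion, replace $\gamma$ by a constant multiple. Then $\delta=o(r)$, so (8) implies (6).

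(b) After multiplying $\gamma$ by a large constant, we may assume $\delta\ge4r$. By (9), $\dot\delta=o(\delta^2)$ and $\delta=o(\gamma)$. Let $\zeta=e^{i\pi/4}$, and choose $K$ to place the eigenvalues at
$$\mu_{1,2}=i\gamma+\big(-\tfrac12\pm\zeta\big)\delta,\qquad\mu_{3,4}=\overline{\mu_{1,2}},\qquad\mu_j=-j\gamma\quad(j\ge5).\tag{12}$$
This gain is real and tame, $\|K\|=O(\gamma^n)$, and $\alpha=(1/\sqrt2-1/2)\delta\to+\infty$.

Form $T$ from these $\mu_j$ and put $y=Tx$. Now all $w_l$ vanish, so (10) and (11) give
$$\dot y_j=\mu_jy_j-\sum_{l\ne j}\frac{\dot\mu_l}{\mu_j-\mu_l}(y_j-y_l).$$
Unless $\{j,l\}$ is $\{1,2\}$ or $\{3,4\}$, the quotient is $O(\delta^2/\gamma)=o(\delta)$. We also have $\dot\mu_{1,2}=(i+o(1))\delta^2$, $\mu_1-\mu_2=2\zeta\delta$ and $i/\zeta=\zeta$. Up to an error $o(\delta)$, the matrix of the $y$-system is therefore block diagonal. Its blocks are
$$\Big(i\gamma-\frac\delta2\Big)I+\frac{\zeta\delta}2\begin{bmatrix}1&1\\-1&-1\end{bmatrix},$$
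the complex conjugate of this matrix, and the scalars $-j\gamma$ for $j\ge5$.

The second summand is nilpotent, so a constant change of basis makes its norm at most $\delta/8$. In that basis the Hermitian part of the whole matrix is eventually at most $-(\delta/3)I$. Hence $\|y\|=O(e^{-\frac13\int\delta})$.

By Lagrange interpolation, the entries of $T^{-1}$ are $\mu_j^k/Q_j(\mu_j)$ with $0\le k<n$. They are $O(\gamma/\delta)$, and hence $O(\gamma)$. Since $\dot\gamma/\gamma=\delta^2/\gamma=o(\delta)$, we have $\log\gamma=o(\int\delta)$. It follows that $x$ and $Kx$ are both $O(e^{-\frac14\int\delta})$, which is $O(e^{-\int r})$. $\square$

**Corollary 1.** *Let $1\le p\le q$ and $c>0$, and consider tame systems of order $n\ge2$ that are PTA at rate $cs^{-p}$.*

1. *All such systems with $\|A\|=O(s^{-q})$ are eventually Hurwitz if and only if $p\ge q-(q-1)/n$.*
2. *All such controllable single-input loops with eigenvalues $O(s^{-q})$ are eventually Hurwitz if $p>(q+1)/2$. For $n\ge4$ and $q>1$, this inequality is also necessary.*

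We now drop all assumptions on the rate and on the size of $A$. The following lemma is a quantitative form of the symmetrizer condition of Kreiss (1959). Polynomial dependence on the dimension is known in related estimates (Spijker 1991, Vitse 2005). We prove the version needed here, using the Blaschke products of the Takenaka–Malmquist expansion, and do not try to optimize the constant.

**Lemma 2.** *For every Hurwitz $B\in\mathbb C^{N\times N}$ with spectral abscissa $-a$, there is a Hermitian $H$ such that*
$$N^{-1}I\le H\le121N^5\mathcal K(B)^2I,\qquad B^*H+HB\le-2aI.\tag{13}$$
*Consequently,*
$$\mathcal K(B)\le\sup_{h\ge0}\|e^{hB}\|\le11N^3\mathcal K(B).\tag{14}$$

**Proof.** Order the eigenvalues $\nu_j$ of $B$ so that the numbers $a_j=-\operatorname{Re}\nu_j$ satisfy $a=a_1\le\dots\le a_N$. Put $b_0=1$ and
$$b_j(z)=\prod_{l\le j}\frac{z-\nu_l}{z+\bar\nu_l},\qquad Z_j=b_j(B),\qquad Y_j=Z_{j-1}-Z_j,\qquad H=\sum_{j=1}^NY_j^*Y_j.$$
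The Cayley–Hamilton theorem gives $Z_N=0$. Thus $\sum Y_j=I$, and the Cauchy–Schwarz inequality gives $H\ge N^{-1}I$.

From $Y_j=-2a_j(B+\bar\nu_jI)^{-1}Z_{j-1}$ we obtain $Y_jB=-\bar\nu_jY_j-2a_jZ_{j-1}$. Hence
$$\begin{aligned}2\operatorname{Re}\langle Y_jx,Y_jBx\rangle&=2a_j\|Y_jx\|^2-4a_j\operatorname{Re}\langle Y_jx,Z_{j-1}x\rangle\\&=2a_j\big(\|Z_jx\|^2-\|Z_{j-1}x\|^2\big).\end{aligned}$$
Summing over $j$, with $a_0=0$, yields
$$x^*(B^*H+HB)x=-2\sum_{j=0}^{N-1}(a_{j+1}-a_j)\|Z_jx\|^2\le-2a\|x\|^2.$$

For the upper bound on $H$, let
$$\Omega_l=\{z:|z-\nu_l|\ge(1+1/N)|z+\bar\nu_l|\}.$$
This is a disc in the open right half-plane with the pole $-\bar\nu_l$ in its interior. Its radius is $R_l=2N(N+1)a_l/(2N+1)$, and its center has real part $(R_l^2+a_l^2)^{1/2}$. Therefore
$$\oint_{\partial\Omega_l}\frac{|dz|}{\operatorname{Re}z}=\frac{2\pi R_l}{a_l}\le2\pi(N+1).$$
On the boundary of $\Omega=\bigcup_l\Omega_l$, each $|b_j|$ is at most $(1+1/N)^N\le e$. The function $b_{j-1}-b_j$ vanishes at infinity and has all its poles inside $\Omega$. Cauchy's formula gives
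$$Y_j=\frac1{2\pi i}\oint_{\partial\Omega}(b_{j-1}-b_j)(z)\,(B-zI)^{-1}dz.$$
Thus $\|Y_j\|\le2eN(N+1)\mathcal K(B)\le11N^2\mathcal K(B)$, which completes (13).

The upper bound in (14) holds because $x^*Hx$ does not increase along $\dot x=Bx$. The lower bound holds because the resolvent is the Laplace transform of $e^{hB}$. $\square$

Let $|\cdot|$ be any norm on $\mathbb R^n$, with its induced matrix norm. Define the limiting overshoot of (1) and the overshoot of the frozen system by
$$M_*=\limsup_{t_0\to\tau^-}\ \sup_{t_0\le t<\tau}|\Phi(t,t_0)|,\qquad M(t)=\sup_{h\ge0}|e^{hA(t)}|.$$
Finiteness of $M_*$ means that (1) is uniformly stable on $[0,\tau)$.

**Theorem 3.** *For tame $A$, the following are equivalent:*

*(i) system (1) is PTA and $M_*<\infty$;*

*(ii) $\int\alpha\to-\infty$ and $\mathcal K(A(t))=O(1)$;*

*(iii) $\int\alpha\to-\infty$ and $M(t)=O(1)$.*

*When they hold, $A(t)$ is eventually Hurwitz and, for every choice of norm,*
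$$\lim_{t\to\tau^-}M(t)=M_*.\tag{15}$$

**Proof.** The three conditions do not depend on the norm, so we use the Euclidean norm until the last step. By (H2), $\int\alpha\to-\infty$ implies that $A(t)$ is eventually Hurwitz. In that case $\mathcal K(A(t))$ is tame by (H3), and has a limit $\mathcal K_*\le\infty$. The equivalence of (ii) and (iii) follows from (14).

*Step 1: (i) implies (ii), with $\mathcal K_*\le M_*$.* Fix $m>M_*$. For a tame complex scalar $z$ and a tame complex unit vector $v$, put
$$\rho=(zI-A)v+\dot v,\qquad\xi(t)=\exp\int_{t_0}^tz.$$
Then $\frac d{dt}(\xi v)=A\xi v+\xi\rho$. For $t_0$ close to $\tau$, variation of constants gives
$$|\xi(t)|\le\|\Phi(t,t_0)\|+m\int_{t_0}^t|\xi|\,\|\rho\|.\tag{16}$$
Note that $\dot v$ is integrable by (H2).

We claim that if $(zI-A)v$ is integrable, then $\int\operatorname{Re}z\to-\infty$. Otherwise, by (H2), $\operatorname{Re}z$ is eventually nonnegative or is integrable. In either case we can choose $t_0$ so that
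$$|\xi(t')|\le2|\xi(t)|\quad(t_0\le t'\le t<\tau),\qquad m\int_{t_0}^\tau\|\rho\|\le\tfrac14.$$
Then (16) gives $\frac12\le|\xi(t)|\le2\|\Phi(t,t_0)\|$, which contradicts attractivity. This proves the claim. Applying it to $z=\lambda_1$ and a unit eigenvector shows that $\int\alpha\to-\infty$.

Suppose next that $m<m'<\mathcal K_*$. By (H3), there are tame $z$ and $v$ with $\operatorname{Re}z>0$, $\|v\|=1$ and $\|(zI-A)v\|\le\operatorname{Re}z/m'$. By the claim, $\operatorname{Re}z$ is not integrable. Hence $|\xi|\to\infty$ and $\dot v=o(\operatorname{Re}z)$. Thus $m\|\rho\|\le q\operatorname{Re}z$ eventually, for some constant $q<1$. For $t_0$ close to $\tau$, (16) now gives
$$|\xi(t)|\le m+q(|\xi(t)|-1),$$
so $\xi$ is bounded, a contradiction. Therefore $\mathcal K_*\le M_*$.

*Step 2: (ii) implies (i), with $M_*\le11n^3\mathcal K_*$.* By Lemma 2 and (H3), there is a tame $H(t)$ satisfying (13) for $B=A(t)$. It is bounded, so $\dot H$ is integrable and $\|\dot H\|=o(-\alpha)$. Along (1), the function $V=x^*Hx$ eventually satisfies
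$$\dot V\le(\|\dot H\|+2\alpha)\|x\|^2\le\alpha\|x\|^2\le c\,\alpha V$$
for a constant $c>0$. Thus $V$ decreases to zero. By (13), the system is PTA and $\|\Phi(t,t_0)\|\le11n^3\mathcal K(A(t_0))$ for $t_0$ close to $\tau$.

*Step 3: equality of the overshoots.* Steps 1 and 2 and (14) show that every tame system of dimension $N$ satisfying (i) obeys, in the Euclidean norm,
$$\limsup M(t)\le11N^3M_*,\qquad M_*\le11N^3\liminf M(t).\tag{17}$$
We remove the constants by passing to symmetric tensor powers, a device used for the joint spectral radius by Blondel and Nesterov (2005) and Parrilo and Jadbabaie (2008).

The $k$th symmetric power of $\mathbb R^n$ has dimension $N=\binom{n+k-1}k\le(k+1)^n$. Let $X^{[k]}$ be the restriction of $X^{\otimes k}$ to this space, and put
$$A_k(t)=\frac d{dh}\Big|_{h=0}\big(e^{hA(t)}\big)^{[k]}.$$
The entries of $A_k$ are linear in those of $A$, so $A_k$ is tame. Its transition matrix is $\Phi(t,t_0)^{[k]}$, and $e^{hA_k(t)}=(e^{hA(t)})^{[k]}$. In particular, it satisfies (i).

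Now let $|\cdot|$ be arbitrary. Give the symmetric power the norm whose unit ball is the convex hull of $\{\pm x^{\otimes k}:|x|\le1\}$. Testing against $k$th powers of linear functionals shows that $x^{\otimes k}$ has norm $|x|^k$. Hence $X^{[k]}$ has induced norm $|X|^k$. By John's theorem, this norm lies between some Euclidean norm and $\sqrt N$ times that norm. In the corresponding fixed basis,
$$N^{-1/2}|X|^k\le\|X^{[k]}\|\le N^{1/2}|X|^k\quad\text{for all }X.$$
Applying (17) to $A_k$ therefore gives, for the overshoots of $A$ in the norm $|\cdot|$,
$$\limsup M(t)^k\le11N^4M_*^k,\qquad M_*^k\le11N^4\liminf M(t)^k.$$
Take $k$th roots and let $k\to\infty$. Since $N\le(k+1)^n$, this proves (15). $\square$

**Remark 2.** Bounded overshoot cannot be relaxed to any unbounded tame growth. Given a tame $m\to\infty$, use (7) with $n=2$, $r=\dot m/m$, $\theta=\log m$ and $\gamma=g=\dot m$. Here $r^2/\gamma=\dot m/m^2$ is integrable. The system is PTA and has a positive frozen eigenvalue, although near $\tau$
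$$\|\Phi(t,t_0)\|\le C\Big(\frac{m(t_0)}{m(t)}\Big)^2m(t)\le C\,m(t_0).$$

**Remark 3.** Condition (i) and the value of $M_*$ are unchanged when a constant matrix is added to $A$. Indeed, variation of constants and Gronwall's inequality show that $\Phi(t,t_0)$ changes by $O(\tau-t_0)$ uniformly in $t$, and dominated convergence preserves attractivity. Theorem 3 therefore applies to unknown $F$ once it applies to one nominal loop. However, a loop $F+GK$ can satisfy (i) only if $G$ has full row rank. If $w^TG=0$ and $\|w\|=1$, then bounded overshoot keeps $w^T\Phi(t,t_0)w$ within $O(\tau-t_0)$ of $1$. For underactuated plants, the relevant results are Theorem 2 and Remark 1.

**Corollary 2.** *Let $A$ be tame, and assume one of the following:*

1. *system (1) is PTA at rate $r$ under the hypotheses of Theorem 1(a);*
2. *system (1) is PTA at rate $r$ under the hypotheses of Theorem 2(a), with $\dot\gamma=o(r^2)$;*
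3. *system (1) is PTA and $M_*<\infty$.*

*Then, for all $R,\varsigma>0$ and every $t_s$ sufficiently close to $\tau$, system (2) is exponentially stable, and $\|x(0)\|\le R$ implies $\|x(t)\|\le\varsigma$ for all $t\ge t_s$.*

**Proof.** In each case $A(t_s)$ is Hurwitz for $t_s$ close to $\tau$. It remains to show that
$$\sup_{h\ge0}\|e^{hA(t_s)}\|\,\|\Phi(t_s,0)\|\to0\quad\text{as }t_s\to\tau^-.$$
In the first two cases, (3) holds with $\epsilon=r/4$, and $\alpha+\epsilon<0$ eventually. By (5), the product is $O(e^{-\frac12\int r})$. In the third case, the first factor is bounded by (15) and the second tends to zero. $\square$

## 4 Examples

**Attractivity alone is insufficient.** Formula (7) with $n=2$, $r=1/s$ and $\gamma=g=1/s^2$ gives
$$A(t)=\begin{bmatrix}7/s&1/s^2\\-72&-11/s\end{bmatrix}.$$
Since $\dot s=-1$, direct substitution shows that $(s,-8s^2)^T$ and $(s^2,-9s^3)^T$ are independent solutions. The system is thus PTA for every $\tau$, and each entry has a finite or infinite limit. Nevertheless, its frozen eigenvalues are $1/s$ and $-5/s$. With $F=0$, $G=I$ and $K=A$, the control $u=\dot x$ is bounded, and every frozen gain is destabilizing. This contradicts Theorem 3 and Corollaries 2 and 3 of Shakouri (2022).

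**An unknown single-input plant.** Consider a fourth-order plant in controllable canonical form with unknown last row. Let the gain be tame, with entries $K_j=O(s^{-3(5-j)})$ for $j=1,\dots,4$. The closed-loop eigenvalues are $O(s^{-3})$ whatever the unknown row is. Suppose that the loop is known, by any method, to satisfy
$$\|\Phi\|=O\big(\exp(-cs^{-b})\big),\qquad c>0.$$
If $b>1$, then Corollary 2 shows that freezing sufficiently late is safe. For $b=1$ no such guarantee exists. Placing the poles by (12) with $\gamma=s^{-3}/3$ and $\delta=s^{-2}$ gives a rational gain of the stated size with $\|\Phi\|=O(e^{-1/(4s)})$. Two of its frozen eigenvalues have real part $(\sqrt2-1)/(2s^2)>0$.

**Monotone entries cannot replace tameness.** Put
$$J=\begin{bmatrix}0&-1\\1&0\end{bmatrix},\qquad D=\operatorname{diag}(1,-3),\qquad R=e^{3J\log(1/s)},\qquad A_1=s^{-1}RDR^T.$$
The substitution $x=Ry$ turns $\dot x=A_1x$ into $\dot y=s^{-1}(D-3J)y$, and $D-3J$ has eigenvalues $-1\pm i\sqrt5$. Let $Q$ be a constant orthogonal matrix with last column $(1,1,1)^T/\sqrt3$, and set
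$$A=Q\begin{bmatrix}A_1&0\\0&-60/s\end{bmatrix}Q^T.$$
Since $\|A_1\|=3/s$ and $\|\dot A_1\|\le15/s^2$, every entry satisfies $A_{ij}\le-17/s$ and $\dot A_{ij}\le-5/s^2$. All entries therefore decrease to $-\infty$. The system is PTA at rate $1/s$, has bounded overshoot, and satisfies $\|A\|=O(1/s)$. Yet $1/s$ is a frozen eigenvalue. Theorems 1(a) and 3 would thus be false if tameness were replaced by existence of limits, or even by monotonicity of the entries.

## 5 Conclusions

Prescribed-time attractivity does not by itself make the frozen-time system stable. For Hardy-field matrices of size $O(\gamma)$ and order $n\ge2$, convergence at rate $r$ guarantees frozen-time stability exactly when $r^n/\gamma^{n-1}$ is not integrable. For controllable single-input loops with Hardy-field gains and poles $O(\gamma)$, $\gamma\ge1/(\tau-t)$, the condition $\dot\gamma=o(r^2)$ suffices. It is exact when $n\ge4$ and $(\tau-t)\gamma\to\infty$; necessity is not claimed in the remaining cases. For Hardy-field systems with bounded overshoot, attractivity suffices, and freezing preserves the limiting overshoot. Under each sufficient condition, late freezing keeps all solutions from a bounded initial set within any chosen error bound.

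## References

Abdel Aal, O. F., J. Chen, J. Viola and Y. Chen (2026). Fundamental limits of prescribed-time regulation: gain budgets, accuracy frontiers, and arrival costs. arXiv:2610.17484.

Amato, F., G. Celentano and F. Garofalo (1993). New sufficient conditions for the stability of slowly varying linear systems. *IEEE Transactions on Automatic Control* 38(9), 1409–1411.

Aschenbrenner, M., L. van den Dries and J. van der Hoeven (2024). The theory of maximal Hardy fields. arXiv:2408.05232.

Barkatou, M. A. (1997). An algorithm to compute the exponential part of a formal fundamental matrix solution of a linear differential system. *Applicable Algebra in Engineering, Communication and Computing* 8, 1–23.

Blondel, V. D. and Yu. Nesterov (2005). Computationally efficient approximations of the joint spectral radius. *SIAM Journal on Matrix Analysis and Applications* 27(1), 256–272.

Bylov, B. F., R. E. Vinograd, D. M. Grobman and V. V. Nemytskii (1966). *Theory of Lyapunov Exponents and Its Applications to Problems of Stability* (in Russian). Nauka, Moscow.

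Kreiss, H.-O. (1959). Über Matrizen die beschränkte Halbgruppen erzeugen. *Mathematica Scandinavica* 7, 71–80.

Levinson, N. (1948). The asymptotic nature of solutions of linear systems of differential equations. *Duke Mathematical Journal* 15, 111–126.

Parrilo, P. A. and A. Jadbabaie (2008). Approximation of the joint spectral radius using sum of squares. *Linear Algebra and its Applications* 428(10), 2385–2402.

Perron, O. (1929). Über Stabilität und asymptotisches Verhalten der Integrale von Differentialgleichungssystemen. *Mathematische Zeitschrift* 29, 129–160.

Shakouri, A. (2022). On the prescribed-time attractivity and frozen-time eigenvalues of linear time-varying systems. *Automatica* 140, 110173. Statement numbers refer to arXiv:2112.12120.

Smith, B. T. (1970). Error bounds for zeros of a polynomial based upon Gerschgorin's theorems. *Journal of the ACM* 17(4), 661–674.

Song, Y., Y. Wang, J. Holloway and M. Krstic (2017). Time-varying feedback for regulation of normal-form nonlinear systems in prescribed finite time. *Automatica* 83, 243–251.

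Spijker, M. N. (1991). On a conjecture by LeVeque and Trefethen related to the Kreiss matrix theorem. *BIT* 31, 551–555.

Vitse, P. (2005). Functional calculus under Kreiss type conditions. *Mathematische Nachrichten* 278(15), 1811–1822.

Wu, M. (1974). A note on stability of linear time-varying systems. *IEEE Transactions on Automatic Control* 19(2), 162.

Zhou, B. (2020). Finite-time stability analysis and stabilization by bounded linear time-varying feedback. *Automatica* 121, 109191.

Zhou, B. and Y. Shi (2021). Prescribed-time stabilization of a class of nonlinear systems by linear time-varying feedback. *IEEE Transactions on Automatic Control* 66(12), 6123–6130.
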